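# An Elementary Proof of the Minimax Regret Bound for Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This work revisits the theorem of Audibert and Bubeck (2010) that a pseudo-regret of at most $8\sqrt{nK}$ is achievable in the bandit game with $K$ arms and $n$ rounds, against any adversary. We prove it with the constant $2$, using a forecaster given by explicit rational formulas. The proof follows the reciprocal of a single weight and consists of two inequalities and a telescoping sum. It needs no implicit normalization, regularizer, Bregman divergence, Taylor expansion or second-moment bound.

A separate short argument gives $6.3\sqrt{nK}$ for the original forecaster, Poly INF, with its original estimates and tuning, so the theorem is also recovered in its literal form. Finally, we show that the high probability and label efficient bandit bounds follow from the first proof in a few lines.

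**Keywords:** adversarial bandits, minimax rate, regret bound, potential function, label efficient prediction.

## 1. Introduction

We first fix the games and the notions of regret. We then review the existing proofs of the minimax bound and explain what ours removes from them.

### 1.1 The Prediction Tasks

Let $n\ge K\ge 2$. In round $t=1,\dots,n$ of the **bandit game**, an adversary selects gains $g_t=(g_{1,t},\dots,g_{K,t})\in[0,1]^K$. The forecaster draws an arm $I_t$ from a distribution determined by its past observations. Given the past, this draw is independent of $g_t$. The forecaster earns $g_{I_t,t}$ and sees no other gain.

In the **simple label efficient bandit game**, the gain $g_{I_t,t}$ is shown only on request. The expected number of requests must not exceed a given $m\in\{1,\dots,n\}$.

### 1.2 Regret, Pseudo-regret and Adversaries

Write $G_{k,n}=\sum_{t=1}^n g_{k,t}$ and $\widehat G_n=\sum_{t=1}^n g_{I_t,t}$. The regret and the pseudo-regret are

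$$R_n=\max_{1\le k\le K}\big(G_{k,n}-\widehat G_n\big),\qquad \overline R_n=\max_{1\le k\le K}\mathbb E\big(G_{k,n}-\widehat G_n\big).$$

A general adversary may randomize and may react to the past. An *oblivious* adversary chooses its gains independently of the forecaster's randomization. A *deterministic* adversary is a fixed table of gains.

### 1.3 Known Bounds and Known Proofs

Auer et al. (2002) showed that the minimax pseudo-regret lies between orders $\sqrt{nK}$ and $\sqrt{nK\log K}$. The main theorem of Audibert and Bubeck (2010), their Theorem 11, closes this gap: their forecaster Poly INF satisfies $\overline R_n\le 8\sqrt{nK}$ against any adversary.

Audibert, Bubeck and Lugosi (2011) shortened the proof by viewing the forecaster as mirror descent. This argument, with the Tsallis entropy $-\sum_i\sqrt{p_i}$ as regularizer, is now the textbook proof (Bubeck and Cesa-Bianchi, 2012; Orabona, 2019). It and its variants are the simplest proofs we know of. They have four stages:

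- define the sampling distribution by an optimization problem;
- split the regret into a penalty term and stability terms;
- bound each stability term by a weighted second moment of the estimates;
- apply $\sum_i\sqrt{p_i}\le\sqrt K$.

Zimmert and Marinov (2024) replace the first stage by an explicit update. Their analysis keeps the Bregman divergence, and it needs biased losses and a lower bound on the probabilities. Table 1 compares these proofs.

| Proof | Update | Main tools | Bound on $\overline R_n$ |
|---|---|---|---|
| Audibert and Bubeck (2010) | implicit | Abel summation, implicit differentiation, Taylor expansion, two lemmas on ratios of derivatives | $8\sqrt{nK}$ |
| Audibert et al. (2011) | implicit | Legendre duality, Bregman projection, Taylor expansion, second moments | $2\sqrt{2nK}$ |
| Abernethy et al. (2015) | implicit | conjugate potential, Hessian bound, second moments | $O(\sqrt{nK})$ |
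| Zimmert and Marinov (2024) | explicit | biased losses, lower bound on probabilities, Bregman divergence | $O(\sqrt{nK}+K\log n)$ |
| Lee and Orabona (2025) | implicit | regularized leader lemma, local norms, second moments | $O(\sqrt{nK})$ |
| Theorem 1 below | explicit | convexity of $x\mapsto 1/x$ | $2\sqrt{nK}$ |

*Table 1: Proofs of the $\sqrt{nK}$ rate. The works of 2024 and 2025 also obtain logarithmic regret in stochastic problems, which we do not address.*

The best constant we know of is that of the bound $\sqrt{2nK}$ (Lattimore and Szepesvári, 2019; Zimmert and Lattimore, 2019). We do not improve it.

### 1.4 Contributions of This Work

The main contribution is the proof of Theorem 1, which has none of the four stages above. The weights sum to one by construction. The sampling distribution is chosen so that the importance weighted gain of arm $k$ appears directly in the increment of the reciprocal of its weight. The regret bound then follows from the positivity of that reciprocal.

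Theorem 11 of Audibert and Bubeck also asserts that one specific forecaster attains the rate. Theorem 3 proves that assertion with a smaller constant. The proofs of Theorems 1 and 3 are independent of each other, and neither uses a result from the bandit literature.

### 1.5 Outline

Section 2 defines the new forecaster and contains the whole proof of the minimax upper bound. Section 3 treats Poly INF. Section 4 derives the high probability and label efficient bounds. Appendix A, which is not needed elsewhere, extends Section 3 to every exponent and recovers Theorem 2 of Audibert and Bubeck (2010).

## 2. The Explicitly Normalized Forecaster

The forecaster is given in Figure 1, where $e_1,\dots,e_K$ is the canonical basis of $\mathbb R^K$.

> **ENF (Explicitly Normalized Forecaster)**
>
> Parameter: $\eta>0$. Start from $w_1=(1/K,\dots,1/K)$.
>
> In round $t=1,2,\dots$:
>
> (1) Set $\displaystyle u_{i,t}=\frac{w_{i,t}}{1+\eta w_{i,t}}$ and $\displaystyle s_t=1-\sum_{i=1}^K u_{i,t}$.
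>
> (2) Draw $I_t$ from $\displaystyle p_{i,t}=\frac{u_{i,t}(u_{i,t}+s_t)}{N_t}$, where $N_t$ is the sum of the $K$ numerators.
>
> (3) Set $w_{t+1}=(1-g_{I_t,t})\,w_t+g_{I_t,t}\,(u_t+s_te_{I_t})$.

*Figure 1: The forecaster ENF.*

If $w_t$ is a probability vector with positive entries, then $0<u_{i,t}<w_{i,t}$ and $s_t>0$. Hence $p_t$, $u_t+s_te_{I_t}$ and $w_{t+1}$ are also probability vectors with positive entries, and the forecaster is well defined.

In words, each arm puts into a pot $s_t$ the amount of weight that raises its reciprocal weight by exactly $\eta$. If the gain is $0$, the stakes are returned. If the gain is $1$, the drawn arm takes the pot. Each arm is drawn with probability inversely proportional to the fall in its reciprocal weight that taking the pot would cause.

**Theorem 1 (ENF in the bandit game)** *For any $\eta>0$ and any adversary, ENF satisfies*

$$\overline R_n\le\frac K\eta+\eta\max_{1\le k\le K}\mathbb EG_{k,n}.$$

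*In particular, $\eta=\sqrt{K/n}$ gives $\overline R_n\le2\sqrt{nK}$.*

**Proof** Fix an arm $k$ and a round $t$, and omit the index $t$ where no confusion can arise. The definition of $u_i$ says that $1/u_i=1/w_i+\eta$, or equivalently $w_i-u_i=\eta u_iw_i$. Summing over $i$ gives $s=\eta\sum_iu_iw_i\ge\eta\sum_iu_i^2$, so

$$N=\sum_iu_i^2+s\sum_iu_i\le\frac s\eta+s.\tag{1}$$

We now use, in this order, the convexity of $x\mapsto1/x$, the identity $\frac1{u_k}-\frac1{u_k+s}=\frac{s}{Np_k}$, and (1):

$$\begin{aligned}
\frac1{w_{k,t+1}}-\frac1{w_{k,t}}
&\le g_I\left(\frac1{u_k+s\mathbb 1_{I=k}}-\frac1{w_k}\right)\\
&=g_I\left(\eta-\frac sN\,\frac{\mathbb 1_{I=k}}{p_k}\right)
\le\eta g_I-\frac\eta{1+\eta}\,\frac{g_k\mathbb 1_{I=k}}{p_k}.
\end{aligned}\tag{2}$$

Over $t=1,\dots,n$, the left-hand sides add up to $1/w_{k,n+1}-K\ge-K$. Therefore

$$\frac1{1+\eta}\sum_{t=1}^n\frac{g_{k,t}\mathbb 1_{I_t=k}}{p_{k,t}}\le\widehat G_n+\frac K\eta.\tag{3}$$

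The sum in (3) has expectation $\mathbb EG_{k,n}$, and $\frac1{1+\eta}\ge1-\eta$. Hence $\mathbb E(G_{k,n}-\widehat G_n)\le K/\eta+\eta\,\mathbb EG_{k,n}$. The last claim follows from $G_{k,n}\le n$. ∎

Against an oblivious adversary, conditioning on the table of gains makes the best arm nonrandom. Theorem 1 then also gives $\mathbb ER_n\le2\sqrt{nK}$.

**Remark 2 (Related ideas)** To our knowledge, ENF and this proof are new. Several of their ingredients have precedents.

- Importance weighting, and following the weight of a single comparison arm, are classical (Auer et al., 2002).
- With $u_t=(1-\eta)w_t$ and $p_t=w_t$, step (3) would be the linear reinforcement rule of Cross (1973).
- Shifting a family of numbers, here the $1/w_i$, while controlling the sum of their reciprocals is the barrier method of Batson, Spielman and Srivastava (2012). Allen-Zhu, Liao and Orecchia (2015) linked that method to the square root regularizer.
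- The closest bandit algorithm is LB-Prod (Zimmert and Marinov, 2024). Its update is also explicit and affine in the observation, and reciprocal weights enter its analysis through the Bregman divergence of the logarithmic barrier. It samples from the weights themselves and has a bound of order $\sqrt{nK\log n}$. ENF samples from a quadratic function of $u_t$, and its potential contains no logarithm.

## 3. Poly INF with Its Original Tuning

We recall the forecaster of Audibert and Bubeck for the exponent $q=2$. Its parameters are $\gamma\in(0,1)$ and a scale $\eta>0$, unrelated to the $\eta$ of Section 2. Let $v_{i,t}=g_{i,t}\mathbb 1_{I_t=i}/p_{i,t}$ and $V_{i,t}=v_{i,1}+\dots+v_{i,t}$, with $V_{i,0}=0$. For $t\ge0$, the arm $I_{t+1}$ is drawn from

$$p_{i,t+1}=\frac{\eta^2}{(C_t-V_{i,t})^2}+\frac\gamma K,$$

where $C_t>\max_iV_{i,t}$ makes these numbers sum to one. As a function of $C_t$, their sum decreases continuously from $+\infty$ to $\gamma$, so $C_t$ exists and is unique.

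The potential used below is a one-dimensional form of the conjugate potential of Abernethy et al. (2015) and Zimmert and Seldin (2021). Evaluating it at the previous normalizer corresponds to the familiar step of dropping the simplex constraint. The simplification is to compute the resulting increment exactly and bound it on every path, with no second moment.

**Theorem 3 (Poly INF in the bandit game)** *If $\theta=K/(4\gamma\eta^2)<1$, then against any adversary Poly INF satisfies*

$$\overline R_n\le(\gamma+\theta)n+2\eta\sqrt K.$$

*In particular, $\gamma=\min\big(\frac12,\sqrt{3K/n}\big)$ and $\eta=\sqrt{5n}$ give $\overline R_n\le6.3\sqrt{nK}$.*

**Proof** For $z>\max_iV_{i,t}$, let

$$F_t(z)=(1-\gamma)z+\sum_{i=1}^K\frac{\eta^2}{z-V_{i,t}}.$$

This function is convex and $F_t'(C_t)=0$, so its minimum is $\Phi_t=F_t(C_t)$. We have $\Phi_0\le F_0(\eta\sqrt K)\le2\eta\sqrt K$, and $\Phi_n\ge(1-\gamma)V_{k,n}$ for every arm $k$.

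Fix $t\ge1$. Put $g=g_{I_t,t}$, $x=C_{t-1}-V_{I_t,t-1}$ and $p=p_{I_t,t}=\eta^2/x^2+\gamma/K$. The inequality of arithmetic and geometric means gives $\theta\eta^2/x^2+\gamma/K\ge1/x\ge g/x$. Hence

$$p-\frac gx\ge(1-\theta)\frac{\eta^2}{x^2}>0.$$

In particular $g/p<x$, so $C_{t-1}$ lies in the domain of $F_t$. Only the estimate of arm $I_t$ changes in round $t$, so

$$\Phi_t-\Phi_{t-1}\le F_t(C_{t-1})-F_{t-1}(C_{t-1})=\frac{\eta^2}{x-g/p}-\frac{\eta^2}x=\frac{g\,\eta^2/x^2}{p-g/x}\le\frac g{1-\theta}.$$

Summing over $t$ yields $(1-\theta)(1-\gamma)V_{k,n}\le\widehat G_n+2\eta\sqrt K$. Since $\mathbb EV_{k,n}=\mathbb EG_{k,n}\le n$, the first claim follows.

For the second claim, if $n\le12K$ then $\overline R_n\le n\le\sqrt{12nK}$. Otherwise $\gamma=\sqrt{3K/n}$ and $\theta=\sqrt{K/n}/(20\sqrt3)<1$. The first claim then gives the constant $\sqrt3+\frac1{20\sqrt3}+2\sqrt5<6.3$. ∎

## 4. Further Bounds for Limited Feedback Games

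We return to ENF. Inequality (3) holds for every sequence of arms and gains, however the arms were drawn. This gives two extensions.

### 4.1 High Probability Bounds and Bounds on the Expected Regret

We mix uniform exploration into the draw and leave the update unchanged. The exponential supermartingale argument below is standard (Auer et al., 2002; Audibert and Bubeck, 2010).

**Theorem 4 (ENF with uniform exploration)** *Let $\eta>0$ and $\gamma\in(0,1)$. In step (2) of ENF, draw $I_t$ from the probabilities $(1-\gamma)p_{i,t}+\gamma/K$. For any adversary, any fixed arm $k$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$G_{k,n}-\widehat G_n\le(\eta+\gamma)G_{k,n}+\frac K\eta+\frac K\gamma\log(\delta^{-1}).\tag{4}$$

**Proof** Let $\beta=\gamma/K$, $a_t=(1-\gamma)p_{k,t}$ and $X_t=g_{k,t}\mathbb 1_{I_t=k}/a_t$. Let $\mathbb E_t$ denote expectation given the past and $g_t$. Arm $k$ is drawn with probability $a_t+\beta$, and $1-e^{-x}\ge x/(1+x)$ for $x\ge0$. Thus

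$$\mathbb E_te^{-\beta X_t}\le1-(a_t+\beta)\frac{\beta g_{k,t}}{a_t+\beta g_{k,t}}\le1-\beta g_{k,t}\le e^{-\beta g_{k,t}}.$$

It follows that $\mathbb E\exp\big(\beta G_{k,n}-\beta\sum_tX_t\big)\le1$. By Markov's inequality, $\sum_tX_t\ge G_{k,n}-\log(\delta^{-1})/\beta$ with probability at least $1-\delta$.

Inequality (3) reads $\frac{1-\gamma}{1+\eta}\sum_tX_t\le\widehat G_n+K/\eta$. We conclude using $1-\gamma-\eta\le\frac{1-\gamma}{1+\eta}\le1$. ∎

Take $\eta=\sqrt{K/n}$. Against a deterministic adversary, apply (4) to the best arm with $\gamma=\sqrt{K/(2n)}$. With probability at least $1-\delta$,

$$R_n\le3\sqrt{nK}+\sqrt{2nK}\log(\delta^{-1}).$$

Against a general adversary, put $L=\log(3K)$. If $n>KL$, take $\gamma=\sqrt{KL/(2n)}$ and apply (4) to every arm with $\delta/K$ in place of $\delta$. Since $2/\sqrt L+1/\sqrt2+\sqrt2<4$, with probability at least $1-\delta$,

$$R_n\le4\sqrt{nKL}+\sqrt{2nK/L}\,\log(\delta^{-1}).$$

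If $n\le KL$, this bound holds for any $\gamma$, because $R_n\le n$.

Neither tuning depends on $\delta$, so the tails can be integrated. The first gives $\mathbb ER_n\le5\sqrt{nK}$ against oblivious adversaries, after conditioning on the gains. The second gives $\mathbb ER_n\le5\sqrt{nKL}$ against all adversaries.

ENF therefore attains, with smaller leading constants, the four bounds that Theorem 13 of Audibert and Bubeck (2010) gives for Poly INF. Bacchiocchi, Cesari and Colomboni (2026) show that the logarithm of $K$ cannot be removed from high probability bounds against general adversaries.

### 4.2 Label Efficient Bandit Game

In each round, draw an independent Bernoulli variable $Z_t$ with mean $m/n$, and request the gain when $Z_t=1$. Run ENF with $Z_tg_{I_t,t}$ in place of $g_{I_t,t}$.

**Theorem 5 (ENF in the simple label efficient bandit game)** *With $\eta=\sqrt{K/m}$, against any adversary, $\overline R_n\le2n\sqrt{K/m}$.*

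**Proof** Apply (3) to the gains $Z_tg_t$ and take expectations:

$$\frac mn\,\frac{\mathbb EG_{k,n}}{1+\eta}\le\frac mn\,\mathbb E\widehat G_n+\frac K\eta.$$

Hence $\overline R_n\le\eta n+nK/(\eta m)=2n\sqrt{K/m}$. ∎

The corresponding bound for Poly INF in Audibert and Bubeck (2010, Theorem 16) is $8n\sqrt{K/m}$.

## Appendix A. The General Regret Bound for Poly INF

Let $q>1$, $\eta>0$, $\gamma\in[0,1)$ and $f(x)=(\eta/x)^q$ for $x>0$. Let $v_{i,t}\ge0$ be arbitrary, with partial sums $V_{i,t}$. Poly INF uses $p_{i,t+1}=f(C_t-V_{i,t})+\gamma/K$, where $C_t>\max_iV_{i,t}$ normalizes the sum. Put $B_t=\max_iv_{i,t}$, $B=\max_tB_t$, and

$$S=\sum_{t=1}^n\sum_{i=1}^Kp_{i,t}v_{i,t},\qquad D=(1-\gamma)\max_kV_{k,n}-S-\frac q{q-1}\eta K^{1/q}.$$

**Theorem 6 (Poly INF with any exponent)**

*(a) If $\gamma=0$, then $D\le\frac q{2\eta}\sum_tB_t^2$.*

*(b) If $\gamma=0$, then $D\le(e^{qB/\eta}-1)S$.*

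*(c) Let $\gamma>0$ and $v_{i,t}=c_t\mathbb 1_{I_t=i}/p_{i,t}$ with $c_t\in[0,c]$. Suppose that $r=\frac c{q\eta}\big(\frac{(q-1)K}\gamma\big)^{(q-1)/q}$ lies in $(0,1)$. Then $D\le\gamma\zeta S$, where*

$$\zeta=\frac1{(q-1)K}\left(\frac{(q-1)cK\lambda}{2\gamma\eta}\right)^q,\qquad\lambda=(1-r)^{-(q+1)}.$$

**Proof** Let $H(x)=\eta^qx^{1-q}/(q-1)$. Then $H'=-f$, and $H''=\frac q\eta f^{1+1/q}$ is positive and decreasing. As in Section 3, the function $F_t(z)=(1-\gamma)z+\sum_iH(z-V_{i,t})$ attains its minimum $\Phi_t$ at $C_t$. We have $\Phi_0\le F_0(\eta K^{1/q})\le\frac q{q-1}\eta K^{1/q}$ and $\Phi_n\ge(1-\gamma)\max_kV_{k,n}$. Hence $D\le\Phi_n-\Phi_0-S$, and it remains to bound the increments. Fix $t$ and write $x_i=C_{t-1}-V_{i,t-1}$.

(a) Evaluate $F_t$ at $C_{t-1}+B_t$. Taylor's formula and $H''(x_i)\le\frac q\eta p_{i,t}$ give

$$\Phi_t-\Phi_{t-1}\le B_t+\sum_i\big[H(x_i+B_t-v_{i,t})-H(x_i)\big]\le\sum_ip_{i,t}v_{i,t}+\frac q{2\eta}B_t^2.$$

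(b) Let $y_i=C_t-V_{i,t}$. Convexity gives $H(y_i)-H(x_i)\le p_{i,t+1}(x_i-y_i)$. Summing over $i$ yields $\Phi_t-\Phi_{t-1}\le\sum_ip_{i,t+1}v_{i,t}$. We have $x_i\le y_i+B$ because $C_t\ge C_{t-1}$, and $y_i\ge\eta$ because $f(y_i)\le1$. Therefore $p_{i,t+1}/p_{i,t}=(x_i/y_i)^q\le e^{qB/\eta}$.

(c) Write $x=x_{I_t}$, $p=f(x)+\gamma/K$ and $v=c_t/p$. The minimum of $xp=\eta^qx^{1-q}+\gamma x/K$ over $x>0$ is $c/r$, so $v\le rx$. We may thus evaluate $F_t$ at $C_{t-1}$. On $[x-v,x]$ we have $H''\le\lambda H''(x)\le\frac{q\lambda}\eta p^{1+1/q}$, so

$$\Phi_t-\Phi_{t-1}\le H(x-v)-H(x)\le c_t\left(1-\frac\gamma{Kp}+\frac{qc\lambda}{2\eta}\,p^{(1-q)/q}\right)\le c_t(1+\gamma\zeta).$$

The last step maximizes over $p>0$. Since $\sum_tc_t=S$, the claim follows. ∎

Theorem 6 implies the three inequalities of Theorem 2 of Audibert and Bubeck (2010). Part (a) is their (6) without its exponential factor. Part (b) gives their (7), since $e^z-1\le ze^{8z}$ for $z\ge0$. Their (8) is part (c) with $\mu(1+\mu)$ in place of $\lambda$, where

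$$\log\mu=\frac{2(q+1)c}\eta\left(\frac K\gamma\right)^{(q-1)/q}(1-r)^{-q}.$$

Since $(q-1)^{(q-1)/q}\le q$, we have $\log\mu\ge(q+1)\frac r{1-r}\ge\log\lambda$, so part (c) implies it.

## References

J. Abernethy, C. Lee, and A. Tewari. Fighting bandits with a new kind of smoothness. In *NIPS*, 2015. arXiv:1512.04152.

Z. Allen-Zhu, Z. Liao, and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. In *STOC*, 2015.

J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *Journal of Machine Learning Research*, 11, 2010.

J.-Y. Audibert, S. Bubeck, and G. Lugosi. Minimax policies for combinatorial prediction games. In *COLT*, 2011. arXiv:1105.4871.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

F. Bacchiocchi, T. Cesari, and R. Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.

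J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6):1704–1721, 2012.

S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1):1–122, 2012.

J. G. Cross. A stochastic learning model of economic behavior. *Quarterly Journal of Economics*, 87(2):239–266, 1973.

T. Lattimore and Cs. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. In *COLT*, 2019.

W.-C. Lee and F. Orabona. A best-of-both-worlds proof for Tsallis-INF without Fenchel conjugates. arXiv:2511.11211, 2025.

F. Orabona. Online learning: A modern introduction using convex optimization. arXiv:1912.13213, 2019.

J. Zimmert and T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. In *NeurIPS*, 2019.

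J. Zimmert and T. V. Marinov. Incentive-compatible bandits: Importance weighting no more. arXiv:2405.06480, 2024.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22, 2021. arXiv:1807.07623.
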